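\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,bm,indentfirst}
\usepackage[T1]{fontenc}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Gop}{\mathcal{G}}
\newcommand{\Bop}{\mathcal{B}}
\newcommand{\Loss}{\mathcal{J}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\res}{\mathrm{res}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\ \rule{0.6em}{0.6em}\medskip}

\begin{document}

\begin{center}
\Large\bf A Short Convergence Proof for Randomized Neural Networks\\ on Closed Surfaces
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
\textbf{Abstract.}
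Randomized neural networks (RaNNs) reduce a linear partial differential equation on a surface to a linear least-squares problem. For the Laplace--Beltrami equation, with one network per patch and penalized interface mismatches, Sun and Wang gave a convergence theorem in the broken $H^2$ norm. Their argument uses gluing, lifting of mismatches and elliptic regularity, and it imports an approximation theorem and a concentration theorem. In this work, we give a short, self-contained proof. Stability follows from their interface inverse estimate by integration by parts, approximation from the density of polynomials, and the statistical bound from Hoeffding's inequality for the entries of a Gram matrix. The proof needs only a $C^2$ activation and an $H^2$ solution. It also covers cross points of the patch decomposition, where the original lifting step fails.

\smallskip
\textbf{Keywords.} randomized neural networks; surface PDEs; broken Sobolev spaces; convergence
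\end{quote}

\section{Introduction}

Partial differential equations (PDEs) on surfaces describe diffusion and transport along membranes and interfaces. They are commonly discretized by surface finite elements (\cite{DE}) or by embedding methods (\cite{RM}). Randomized neural networks (RaNNs, \cite{IP}) are a mesh-free alternative in which only the output layer is fitted.

Sun and Wang (\cite{SW}) proposed a RaNN method that places one network on each patch of a closed surface. Their main theorem, \cite[Theorem~3.18]{SW}, gives conditions on the widths and sample sizes under which the broken $H^2$ error is at most $\epsilon$ with probability at least $1-\delta$. To obtain stability, they lift the interface mismatches, glue the corrected function, apply elliptic regularity on the surface, and invoke an assumed inverse estimate. Their approximation and statistical bounds rest on two theorems cited from \cite{DWJ}.

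Later work has provided rates in related settings, including interface problems (\cite{HW}) and a single ambient network on a hypersurface (\cite{GHX}). The closest is \cite{SW2}, where Green's formula and duality give patchwise $L^2$ error bounds for a loss with conormal jumps, without an inverse estimate. That paper also announces a finite-dimensional broken-$H^2$ refinement in an appendix. We have not compared our argument with that appendix and claim no priority over it.

In this work, we prove the convergence theorem from textbook facts about Sobolev spaces and Hoeffding's inequality. The main observation is that the trial space is a product over the patches. An inverse estimate for mismatches therefore applies to each patch network separately, so second derivatives can be estimated one patch at a time and no global $H^2$ function has to be built. The two imported theorems are replaced by direct arguments. These lower the regularity requirements from $\rho\in C^3$ and $u^*\in H^{5/2+\varepsilon}$ to $\rho\in C^2$ and $u^*\in H^2$, and they remove a factor of the width from the statistical bound.

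Theorem~\ref{thm:conv} contains \cite[Theorem~3.18]{SW} in its stated form, which lists a residual-to-error bound among its hypotheses. It also gives the conclusion from the inverse estimate, without that hypothesis. In the latter form, our stability constant is quartic in the inverse constant, and the widths must also suffice to approximate constant functions. We do not recover the linear formula of \cite[Corollary~3.11]{SW} in the presence of cross points. That formula was derived from an estimate which is false there (Remark~\ref{rem:cross}).

Several ingredients are classical. The use of the Hessian determinant goes back to Bernstein (\cite{Be}); for polygons see \cite[Section~4.3]{Gr}. Broken Poincar\'e inequalities are treated in \cite{Br}. The density argument is that of Leshno, Lin, Pinkus and Schocken (\cite{LLPS}), and general results on random features appear in \cite{NS}. The Gram matrix argument is familiar from $\ell^1$-constrained regression (\cite{GR}). The error decomposition is the usual one, as in \cite{SW}.

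Section~\ref{sec:rann} describes the networks. Section~\ref{sec:method} recalls the method and proves the theorem, and Section~\ref{sec:summary} gives a summary.

\section{Randomized Neural Networks}\label{sec:rann}

Let $\rho\in C^2(\R)$ be non-polynomial. For $\theta=(w,b)\in\R^2\times\R$, define the feature
\[
\psi_\theta(\xi)=\rho(w\cdot\xi+b),\qquad \xi\in\R^2 .
\]
A RaNN of width $M$ is a sum $\sum_{m=1}^M c_m\psi_{\theta_m}$. The parameters $\theta_m$ are drawn independently and uniformly from a bounded box $Q\subset\R^3$, and only the $c_m$ are fitted.

The box may vary with the width. We require it to contain a fixed box $Q_0=(-r_0,r_0)^2\times(-b_0,b_0)$ such that $\rho$ is not a polynomial on $(-b_0,b_0)$. Every non-polynomial $\rho$ admits such a box, and for $\rho=\tanh$ any $r_0,b_0>0$ will do. The sampling ranges are left unspecified in \cite{SW}, but some requirement of this kind is needed, since otherwise all features could be polynomials of a fixed degree.

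\section{RaNN method for PDEs on closed surfaces}\label{sec:method}

\subsection{Parametrization-based formulation}

\noindent\textbf{Geometric setting.}
We use the setting of \cite{SW}. A closed, connected $C^2$ surface $\Gamma\subset\R^3$ is divided into patches $X_i(\overline{D_i})$, $i=1,\dots,J$, with disjoint interiors. Each $D_i\subset\R^2$ is a bounded Lipschitz domain, and $X_i$ is a $C^2$ chart defined near $\overline{D_i}$. The patch boundaries consist of finitely many interfaces $e\in\mathcal E$, which meet only at their endpoints. Each interface separates two patches $i<j$, and its preimages $\partial_eD_i$ and $\partial_eD_j$, called edges, are $C^{1,1}$ arcs or closed curves. Write $\partial_eD=\partial_eD_i$, with unit tangent $\tau$ and outward unit normal $\nu$. The transition map $\Phi_e=X_j^{-1}\circ X_i$ is a $C^2$ diffeomorphism near $\partial_eD$.

In chart $i$, the operator $-\Delta_\Gamma$ reads
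\[
\Gop_i v=-g_i^{-1/2}\operatorname{div}\big(g_i^{1/2}A_i\nabla v\big),\qquad
A_i=(DX_i^\top DX_i)^{-1},\quad g_i=\det(DX_i^\top DX_i).
\]
Here $A_i$ and $g_i$ are $C^1$ on $\overline{D_i}$, and by compactness the eigenvalues of $A_i$ lie in an interval $[\lambda,\Lambda]\subset(0,\infty)$. Let $f\in L^\infty(\Gamma)$ have mean zero, and let $u^*\in H^2(\Gamma)$ be the mean-zero solution of $-\Delta_\Gamma u^*=f$. Put $f_i=f\circ X_i$ and $\bm u^*=(u^*\circ X_i)_i$.

\smallskip
\noindent\textbf{Function spaces.}
Let $\bm H^m=\prod_iH^m(D_i)$, with norm $\|\cdot\|_m$. All distances are taken in $\bm H^2$. We write $\bar v$ for the surface mean of $\bm v=(v_i)_i$ and set $\Pi\bm v=\bm v-\bar v\bm 1$. The jump across $e$ and the mismatch operator are
\[
[\bm v]_e=v_i-v_j\circ\Phi_e,\qquad
\Bop_e\bm v=\big([\bm v]_e,\ \partial_\nu[\bm v]_e\big)\big|_{\partial_eD},\qquad
\Bop\bm v=(\Bop_e\bm v)_{e\in\mathcal E},
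\]
where the traces of the two terms are taken from their respective sides. Mismatches are measured in
\[
Z=\prod_e L^2(\partial_eD)^2,\qquad
\mathcal Z=\prod_e H^{3/2}(\partial_eD)\times H^{1/2}(\partial_eD).
\]

\noindent\textbf{Population and empirical losses.}
Fix $\eta>0$ and define
\[
|\bm v|_\res^2=\sum_i\|\Gop_iv_i\|_{L^2(D_i)}^2+\eta\|\Bop\bm v\|_Z^2,
\qquad \Loss(\bm v)=|\bm v-\bm u^*|_\res^2 .
\]
The coefficients of $\Gop_i$ are bounded, so the trace theorem gives a constant $C_U>0$ with
\begin{equation}\label{eq:upper}
|\bm v|_\res^2\le C_U\|\bm v\|_2^2\qquad(\bm v\in\bm H^2).
\end{equation}
Draw i.i.d.\ uniform points $\xi_{i,n}\in D_i$ and $\xi_{e,n}\in\partial_eD$, independently of the features. Since $\Gop_iu_i^*=f_i$ and $\Bop\bm u^*=0$, the empirical version of $\Loss$ is
\[
\widehat\Loss(\bm v)=\sum_i\frac{|D_i|}{N_i}\sum_{n=1}^{N_i}|(\Gop_iv_i-f_i)(\xi_{i,n})|^2
+\eta\sum_e\frac{|\partial_eD|}{N_e}\sum_{n=1}^{N_e}|\Bop_e\bm v(\xi_{e,n})|^2 .
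\]
Neither loss changes when $\bm v$ is replaced by $\Pi\bm v$.

\smallskip
\noindent\textbf{Trial function class.}
Let $V_i$ be the span of $M_i$ random features on $D_i$, and put $V=\prod_iV_i$, $\bm M=(M_i)_i$ and $M_{\rm tot}=\sum_iM_i$. Let $\Net\subset V$ consist of the networks whose coefficients have $\ell^1$ norm at most $C_N$ on every patch. The numerical solution $\bm u_{\bm M}$ is any minimizer of $\widehat\Loss$ over the compact set $\Pi\Net$.

Since $Q$ is bounded and $\rho\in C^2$, there is a deterministic constant $C_{\rm feat}>0$ that bounds $|v_i|$, $|\Gop_iv_i|$ and $|\Bop_e\bm v|$ pointwise whenever $\bm v$ equals a feature $\psi_\theta$, $\theta\in Q$, on one patch and zero on the others.

\subsection{Theoretical analysis}

We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on the atlas and $\eta$. We use the following standard facts about a bounded Lipschitz domain $D$ (see \cite[Chapter~1]{Gr} and \cite[Theorem~1.6.6]{BS}). Poincar\'e's inequality holds, and polynomials are dense in $H^2(D)$. The trace map $H^1(D)\to H^{1/2}(\partial D)$ is bounded, has kernel $H_0^1(D)$, has a bounded right inverse, and satisfies
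\begin{equation}\label{eq:trace}
\|a\|_{L^2(\partial D)}^2\le C_D\|a\|_{L^2(D)}\|a\|_{H^1(D)} .
\end{equation}
Lipschitz multipliers and bi-Lipschitz changes of variable act boundedly on $H^{1/2}$ of an arc.

\medskip
\noindent\textbf{Step 1: stability.}
We begin with an estimate on a single patch. It involves only edgewise norms, with no compatibility terms at the corners.

\begin{lemma}[Second derivatives on one patch]\label{lem:patch}
For $v\in H^2(D_i)$, let $h=\sum_e\|\nabla v\|_{H^{1/2}(\partial_eD_i)}$, the sum running over the edges of $D_i$. Then
\[
\|v\|_{H^2(D_i)}\lesssim\|\Gop_iv\|_{L^2(D_i)}+\|v\|_{H^1(D_i)}+h .
\]
\end{lemma}

\begin{proof}
For $a,b\in H^1(D_i)$, let $\omega(a,b)=\int_{D_i}(\partial_1a\,\partial_2b-\partial_2a\,\partial_1b)\dd\xi$. Integration by parts shows that $\omega$ vanishes if either argument lies in $H_0^1(D_i)$. More generally,
\begin{equation}\label{eq:null}
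\omega(a,b)=0\qquad\text{if } ab=0\text{ a.e.\ on }\partial D_i .
\end{equation}
Indeed, after splitting into positive and negative parts we may assume $a,b\ge0$. Then $\min(a,b)\in H_0^1(D_i)$. Subtracting it from both arguments leaves $(a-b)^+$ and $(a-b)^-$, whose gradients are parallel.

Cut every edge into two arcs, and color the arcs red and blue alternately along each boundary curve. Arcs of the same color are a positive distance apart. By reflection at their endpoints, a cutoff, and the right inverse of the trace, there are $p,q\in H^1(D_i)$ with norms $\lesssim h$ such that $p=\partial_1v$ on the red arcs and $q=\partial_2v$ on the blue arcs. By \eqref{eq:null}, $\omega(\partial_1v-p,\partial_2v-q)=0$. Hence
\begin{equation}\label{eq:det}
\Big|\int_{D_i}\det\nabla^2v\dd\xi\Big|
=\big|\omega(p,\partial_2v)+\omega(\partial_1v-p,q)\big|
\lesssim h\|v\|_{H^2(D_i)}+h^2 .
\end{equation}

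At a given point, let $\kappa_1,\kappa_2$ be the eigenvalues of $\nabla^2v$. In an orthonormal eigenbasis, $A_i:\nabla^2v=a_1\kappa_1+a_2\kappa_2$ with $a_1,a_2\in[\lambda,\Lambda]$, so
\[
\frac\lambda\Lambda|\nabla^2v|^2
\le\frac{a_1}{a_2}\kappa_1^2+\frac{a_2}{a_1}\kappa_2^2
=\frac{(A_i:\nabla^2v)^2}{a_1a_2}-2\det\nabla^2v .
\]
Also $|A_i:\nabla^2v|\lesssim|\Gop_iv|+|\nabla v|$. Integrate, insert \eqref{eq:det}, and absorb $h\|v\|_{H^2(D_i)}$ by Young's inequality.
\end{proof}

The next hypothesis is the inequality of \cite[Assumption~3.10]{SW}. It is stated there on $\Net$ and extends to $V$ by scaling.

\begin{assumption}[Interface inverse estimate]\label{ass:inv}
For all $\bm v\in V$, $\|\Bop\bm v\|_{\mathcal Z}\le C_{\rm inv}\|\Bop\bm v\|_Z$. We write $K=\max\{1,C_{\rm inv}\}$.
\end{assumption}

\begin{theorem}[Stability]\label{thm:stab}
There is a constant $C_{\rm st}$, depending only on the atlas and $\eta$, such that under Assumption~\ref{ass:inv} every mean-zero $\bm w\in\bm H^2$ satisfies
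\[
\|\bm w\|_2\le C_{\rm st}K^4\big(|\bm w|_\res+\dist(\bm w,V)\big).
\]
\end{theorem}

\begin{proof}
Fix $\bm v\in V$ and set
\[
R=|\bm v|_\res+|\bar v|,\qquad
T=R+\sum_i\big(\|v_i\|_{L^2(\partial D_i)}+\|\nabla v_i\|_{L^2(\partial D_i)}\big).
\]
On each edge, $\nabla=\tau\partial_\tau+\nu\partial_\nu$ with $\tau,\nu$ Lipschitz. The assumption therefore gives
\begin{equation}\label{eq:inv}
\sum_e\big\|\nabla[\bm z]_e\big\|_{H^{1/2}(\partial_eD)}\lesssim K\|\Bop\bm z\|_Z\qquad(\bm z\in V).
\end{equation}

\noindent\textbf{(1) First derivatives.}
Apply Green's formula on each patch. The two outward conormals along an interface are opposite, so with $\beta=\sqrt{g_i}A_i\nu$ on $\partial_eD$,
\begin{align*}
\sum_i\int_{D_i}A_i\nabla v_i\cdot\nabla v_i\,\sqrt{g_i}\dd\xi
&=\sum_i\int_{D_i}v_i\,\Gop_iv_i\,\sqrt{g_i}\dd\xi\\
&\quad+\sum_e\int_{\partial_eD}\beta\cdot\big([\bm v]_e\nabla v_i+(v_j\circ\Phi_e)\nabla[\bm v]_e\big)\dd l .
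\end{align*}
By \eqref{eq:inv}, this yields $\|\nabla\bm v\|_0^2\lesssim R\|\bm v\|_0+KRT$.

We also have $\|\bm v\|_0\lesssim\|\nabla\bm v\|_0+R$. Indeed, by the Poincar\'e and trace inequalities, $v_i$ differs from a constant $m_i$ by $\lesssim\|\nabla\bm v\|_0$ in both $L^2(D_i)$ and $L^2(\partial D_i)$. Thus $|m_i-m_j|\lesssim\|\nabla\bm v\|_0+R$ across each interface. Any two patches are linked by a chain of interfaces, because $\Gamma$ stays connected when finitely many points are removed. Together with $|\bar v|\le R$, this bounds every $m_i$.

Combining the two estimates and using $R\le T$, we obtain
\begin{equation}\label{eq:H1}
\|\bm v\|_1^2\lesssim KRT .
\end{equation}

\noindent\textbf{(2) Second derivatives.}
Apply \eqref{eq:inv} to $\bm z=(0,\dots,v_i,\dots,0)\in V$. On each interface of patch $i$, its jump is $v_i$ or $-v_i\circ\Phi_e$. Since $\Phi_e$ is a $C^2$ diffeomorphism, $\sum_e\|\nabla v_i\|_{H^{1/2}(\partial_eD_i)}\lesssim KT$. Lemma~\ref{lem:patch} and \eqref{eq:H1} now give
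\begin{equation}\label{eq:H2}
\|\bm v\|_2\lesssim R+\|\bm v\|_1+KT\lesssim KT .
\end{equation}

\noindent\textbf{(3) Conclusion.}
By \eqref{eq:trace}, \eqref{eq:H1} and \eqref{eq:H2},
\[
T^2\lesssim R^2+\|\bm v\|_1\|\bm v\|_2\lesssim K^{3/2}R^{1/2}T^{3/2}.
\]
Hence $T\lesssim K^3R$ and $\|\bm v\|_2\lesssim K^4R$. Finally, $R\lesssim|\bm w|_\res+\|\bm w-\bm v\|_2$ by \eqref{eq:upper} and $\bar w=0$. Take $\bm v$ closest to $\bm w$ and use the triangle inequality.
\end{proof}

\noindent\textbf{Step 2: error decomposition.}
Let $\bm u_a\in\Pi\Net$ be closest to $\bm u^*$. Since $\widehat\Loss(\bm u_{\bm M})\le\widehat\Loss(\bm u_a)$, \eqref{eq:upper} gives
\begin{equation}\label{eq:decomp}
\Loss(\bm u_{\bm M})\le\Loss(\bm u_a)+2\sup_{\Net}|\Loss-\widehat\Loss|
\le C_U\dist(\bm u^*,\Pi\Net)^2+2\sup_{\Net}|\Loss-\widehat\Loss| .
\end{equation}

\noindent\textbf{Step 3: approximation and statistical bounds.}

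\begin{lemma}[Approximation]\label{lem:approx}
Let $\bm u\in\bm H^2$, $\gamma>0$ and $\delta\in(0,1)$. There are $C_N\ge1$ and $M_0$ such that, if $\min_iM_i\ge M_0|Q|$, then $\dist(\bm u,\Net)\le\gamma$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Fix $i$. The map $\theta\mapsto\psi_\theta$ is continuous into $H^2(D_i)$. Suppose a bounded functional $\ell$ on $H^2(D_i)$ annihilates $\psi_\theta$ for all $\theta\in Q_0$. For $\varphi\in C_c^\infty(-b_0,b_0)$ and small $w$, it then annihilates
\[
\xi\mapsto\int\rho(w\cdot\xi+b)\varphi(b)\dd b=\int\rho(s)\varphi(s-w\cdot\xi)\dd s .
\]
The right side is smooth in $(w,\xi)$. Applying $\partial_w^\alpha$ at $w=0$ gives $\ell(\xi^\alpha)\int\rho\,\varphi^{(|\alpha|)}\dd s=0$. The integral is nonzero for some $\varphi$, since $\rho$ is not a polynomial on $(-b_0,b_0)$. Thus $\ell$ annihilates all polynomials, and $\ell=0$.

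Consequently $\|u_i-\sum_{k=1}^nc_k\psi_{\theta_k}\|_{H^2(D_i)}<\gamma/\sqrt J$ for some $c_k\in\R$ and $\theta_k\in Q_0$. This inequality persists when each $\theta_k$ moves within a small ball in $Q_0$, of volume $\sigma>0$ say. The probability that some ball contains none of the $M_i$ sampled parameters is at most $n\exp(-\sigma M_i/|Q|)$, which is at most $\delta/J$ for large $M_0$. Take $C_N\ge\sum_k|c_k|$ for every patch, and apply a union bound over the patches.
\end{proof}

\begin{lemma}[Statistical bound]\label{lem:stat}
For $\delta\in(0,1)$, let $B=2C_NC_{\rm feat}+\|f\|_{L^\infty}$ and $L=\log\big(2(J+|\mathcal E|)(M_{\rm tot}+1)^2/\delta\big)$. For any fixed features, with probability at least $1-\delta$,
\[
\sup_\Net|\Loss-\widehat\Loss|\le S(\delta):=B^2\sqrt{2L}\,
\Big(\sum_i\frac{|D_i|}{\sqrt{N_i}}+\eta\sum_e\frac{|\partial_eD|}{\sqrt{N_e}}\Big).
\]
\end{lemma}

\begin{proof}
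Consider one patch or interface, with $N$ sample points. There the residual of $\bm v\in\Net$ has the form $\sum_ma_m\phi_m$ with $\|a\|_{\ell^1}\le B$. The $\phi_m$ are the rescaled contributions of the features and of $f$. They do not depend on $\bm v$, satisfy $|\phi_m|\le1$, and number at most $M_{\rm tot}+1$.

Let $E_{mn}$ be the mean of $\phi_m\cdot\phi_n$ minus its sample mean. The same difference for the squared residual is $a^\top Ea$, and $|a^\top Ea|\le B^2\max|E_{mn}|$. Hoeffding's inequality (\cite{Ho}) for i.i.d.\ variables in $[-1,1]$ gives $\mathbb P(|E_{mn}|>s)\le2\exp(-Ns^2/2)$. Take $s=\sqrt{2L/N}$, apply a union bound over all entries, patches and interfaces, and sum.
\end{proof}

\begin{theorem}[Convergence]\label{thm:conv}
Suppose that either
\begin{enumerate}
\item[(a)] Assumption~\ref{ass:inv} holds and $C_{gn}=(1+C_U^{-1/2})C_{\rm st}K^4$, or
\item[(b)] $C_{gn}>0$ is any constant such that $\|\bm v-\bm u^*\|_2^2\le2C_{gn}^2\Loss(\bm v)$ for all $\bm v\in\Pi\Net$.
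\end{enumerate}
Let $\epsilon>0$, $\delta\in(0,1)$ and $\epsilon_A=\epsilon/(2C_{gn}\sqrt{C_U})$. Take $C_N$ and $\bm M$ such that, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:widths}
\dist(\bm u^*,\Pi\Net)\le\epsilon_A
\qquad\text{and, in case (a),}\qquad
2C_NC_{\rm feat}\dist(\bm1,V)\le\epsilon_A .
\end{equation}
Take sample sizes such that $S(\delta/2)\le\epsilon^2/(8C_{gn}^2)$. For any given value of $C_{gn}$ and any fixed box $Q$, these choices are possible. With probability at least $1-\delta$,
\[
\|\bm u_{\bm M}-\bm u^*\|_2\le\epsilon .
\]
\end{theorem}

\begin{proof}
The projector $\Pi$ is bounded on $\bm H^2$ and fixes $\bm u^*$. So Lemma~\ref{lem:approx}, applied to $\bm u^*$, provides $C_N$ and the first condition in \eqref{eq:widths} for all large widths. Applied next to $\bm1$, it provides the second condition; this concerns the whole span $V$, so $C_N$ is unchanged. Allow failure probability $\delta/4$ each time. The sample sizes exist because $S(\delta/2)\to0$ as they all grow.

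Now make any choices as in the statement. By Lemma~\ref{lem:stat} and \eqref{eq:decomp}, with probability at least $1-\delta$ we have both \eqref{eq:widths} and
\[
|\bm u_{\bm M}-\bm u^*|_\res^2=\Loss(\bm u_{\bm M})\le C_U\epsilon_A^2+2S(\delta/2)\le\frac{\epsilon^2}{2C_{gn}^2}.
\]
This settles case (b). In case (a), write $\bm u_{\bm M}=\Pi\bm v$ and $\bm u_a=\Pi\bm z$ with $\bm v,\bm z\in\Net$. Then
\[
\bm u_{\bm M}-\bm u^*=(\bm v-\bm z)-(\bar v-\bar z)\bm1+(\bm u_a-\bm u^*),
\qquad|\bar v-\bar z|\le2C_NC_{\rm feat}.
\]
Thus $\dist(\bm u_{\bm M}-\bm u^*,V)\le2\epsilon_A$, and Theorem~\ref{thm:stab} gives
$\|\bm u_{\bm M}-\bm u^*\|_2\le C_{\rm st}K^4(\epsilon/C_{gn}+2\epsilon_A)=\epsilon$.
\end{proof}

The proof is now complete. The remarks below compare the result with \cite{SW}.

\begin{remark}[Relation to the original statement]\rm
Theorem~3.18 of \cite{SW} assumes the residual bound of \cite[Corollary~3.11]{SW}, which implies (b), and uses the same two thresholds. For $C_N\ge1$, $S(\delta)$ is at most the bound of \cite[Theorem~3.17]{SW} with $C=8\max_{i,e}\{|D_i|,|\partial_eD|\}$ and $c_0=\sqrt{8(J+|\mathcal E|)}$, even after its width factors $M_i$ and $M_e$ are deleted. A normalization such as $C_N\ge1$ is implicit there, since the sampling error of $f^2$ does not vanish as $C_N\to0$. Hence case (b) contains the original theorem. If (a) or (b) holds only outside an event of probability $\delta'$, the same proof gives the conclusion with probability at least $1-\delta-\delta'$.

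Both theorems are conditional, in that the chosen widths must satisfy the stability hypothesis and the approximation requirement together. Neither estimates the growth of $C_{\rm inv}$. For a fixed box it cannot stay bounded as all widths grow, since Lemma~\ref{lem:approx} would then extend the inverse estimate to all of $\bm H^2$.
\end{remark}

\begin{remark}[Cross points]\label{rem:cross}\rm
In \cite{SW}, (b) is obtained with $C_{gn}\lesssim K$ from the estimate
\begin{equation}\label{eq:SW}
\|\Pi\bm v\|_2\lesssim\sum_i\|\Gop_iv_i\|_{L^2(D_i)}+\|\Bop\bm v\|_{\mathcal Z}\qquad(\bm v\in\bm H^2),
\end{equation}
which is \cite[Theorem~3.8]{SW}. If no interface has endpoints, the lifting argument given there is valid, and its constant can be used in case (b). At a cross point, \eqref{eq:SW} fails.

To see this, let $\Gamma$ contain a flat square $(-1,1)^2$ whose four quadrants are patches with identity charts. Write $\zeta=re^{\mathrm i\vartheta}$ with $0<\vartheta<2\pi$. Let $\chi(r)$ be a smooth cutoff, equal to $1$ for $r\le1/4$ and to $0$ for $r\ge1/2$, and put
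\[
\bm v_s=\chi\,\operatorname{Im}\frac{\zeta^{1+s}-\zeta}{s},\qquad 0<s<\tfrac12 .
\]
For $r<1/4$ this function is patchwise harmonic and $|\nabla^2\bm v_s|^2=2(1+s)^2r^{2s-2}$. Elsewhere it is bounded in $C^2$ on each patch. So its patchwise Laplacian is bounded, while $\|\bm v_s\|_2^2$ and $\|\Pi\bm v_s\|_2^2$ are of order $1/s$. The only mismatch lies on the positive real axis and equals, up to signs,
\[
\Big(\frac{\sin2\pi s}{s}\,\chi r^{1+s},\quad(1+s)\frac{1-\cos2\pi s}{s}\,\chi r^s\Big).
\]
This is bounded in $H^{3/2}\times H^{1/2}$, because $r^s$ is the trace of $|\zeta|^s$, whose Dirichlet integral over the unit disc is $\pi s$. Letting $s\to0$ contradicts \eqref{eq:SW}. A related logarithmic loss is known for nonconforming spectral elements (\cite{DKU}).

The example also explains the second condition in \eqref{eq:widths}. Take $V_i=\operatorname{span}\{1+sv_{s,i}\}$. On each edge, the mismatches are spanned by a pair tending to $(1,0)$ in $H^{3/2}\times H^{1/2}$ and, on the positive axis, by the pair above. The latter tends in $L^2$ to $(2\pi\chi r,0)$, which is independent of $(1,0)$. So the inverse estimate holds uniformly for small $s$, yet for $f=0$ no fixed constant satisfies (b). These are not network spaces, but they show that the inverse estimate alone does not imply (b), and that the distance term in Theorem~\ref{thm:stab} is needed for general product spaces.
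\end{remark}

\section{Summary}\label{sec:summary}

In this work, we gave a short proof of the broken $H^2$ convergence theorem for the patchwise RaNN method on a closed surface. Applying the inverse estimate to one patch at a time reduces stability to Green's formula and Bernstein's identity, and this argument remains valid at cross points. The approximation and statistical bounds follow from the density of polynomials and Hoeffding's inequality.

Two questions remain. The first is the growth of $C_{\rm inv}$ with the widths for a concrete activation such as $\tanh$. The second is the smallest power of $K$ for which Theorem~\ref{thm:stab} holds.

\end{document}
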